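# Data-driven event-triggered stabilization of polynomial systems: semialgebraic designs are complete up to a noise margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy data from a polynomial input-affine system determine a set of coefficient matrices, which is compact under the usual rank condition. Suppose that some causal controller, with inputs bounded in terms of the initial state, uniformly globally stabilizes the system when the coefficients vary arbitrarily in this set. We prove that, for every smaller noise bound, a semialgebraic event-triggered controller does so too, and that a semialgebraic control Lyapunov function exists. No restriction is placed on the dimension or on the monomials. The complexity of the design has a computable bound, so the critical noise bound is computable from rational data. For a polynomial controller and under the same margin, any common ISS Lyapunov function with respect to measurement errors can be replaced by a semialgebraic one with polynomial comparison functions. Both results follow from a theorem on semialgebraic solutions of robust games.

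## I. Introduction

Event-triggered control is usually built on a feedback that makes the closed loop input-to-state stable (ISS) with respect to measurement errors [3]. For polynomial systems known only through noisy data, Chen, Bisoffi and De Persis [1] search for such a feedback and its Lyapunov function by a sum-of-squares program; see also [2]. Their conditions are sufficient. When the program fails, the designer cannot tell whether to raise the degrees, change the class of controllers, or collect better data.

A complete method might seem out of reach. Polynomial Lyapunov functions can fail to exist for globally asymptotically stable polynomial systems [4], even homogeneous [5] or exponentially stable ones [6], and stability is undecidable [7], [8]. The system $\dot x_1=-x_1+x_1x_2$, $\dot x_2=-x_2$ of [4] has exponentially large overshoot, so it has no proper semialgebraic Lyapunov function either.

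This work shows that an arbitrarily small margin in the noise bound removes these obstacles.

1. If any causal controller stabilizes the data-consistent dynamics in the sense of Definition 1, then a semialgebraic event-triggered controller does so for every smaller noise bound (Theorem 1).
2. Given rational data and bounds $\delta<\delta'$, a terminating algorithm either returns such a controller for $\delta$ or proves that no controller achieves Definition 1 for $\delta'$.
3. For polynomial controllers, the problem posed in [1] has a semialgebraic solution for $\delta$ whenever it has a $C^1$ solution for some $\delta'>\delta$ (Theorem 2). Rational functions do not suffice.

The results have three limitations. The benchmark controller must handle time-varying coefficients, as every design based on a common Lyapunov function does; adaptive schemes that rely on constant coefficients are not covered. The controller of Theorem 1 may be discontinuous, tolerates only small state-dependent measurement errors, and has no global lower bound on its inter-event times. Finally, the algorithm is far from practical.

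The closest converse results are of two kinds. Asymptotic controllability gives sample-and-hold feedback [9] and semiconcave control Lyapunov functions [10], but without a finite description. Finite descriptions are known on bounded regions [11] and for homogeneous systems [12]. The idea that robustness restores decidability appears in [13] and, for synthesis, in [14], again on bounded domains. Here a finite description must hold globally, however the vector field degenerates at the origin and at infinity. The proof borrows extremal aiming from differential games [15], pumping from automata theory, and tools from Lipschitz semialgebraic geometry [17], [18].

*Structure.* Sections II and III contain preliminaries and the problem. Section IV states the main results. Section V proves the theorem on games, and Section VI derives the main results from it. Section VII gives examples.

## II. Preliminaries

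### A. Notation

A set or function is *semialgebraic* if it is defined by a first-order formula over $(\mathbb R,+,\cdot,<)$ with real parameters. Its *complexity* is the length of a shortest such formula, each real parameter counting as one symbol. There are finitely many formulas of each length, up to parameters and names of variables. A first-order formula can therefore quantify over all objects of complexity at most $D$.

We use quantifier elimination, cell decomposition and semialgebraic choice freely [16]. We also use *polynomial growth*: a positive semialgebraic function on $\mathbb R^n\setminus\{0\}$ that is locally bounded away from zero is at least $c\min\{|x|^q,|x|^{-q}\}$ for some $c,q>0$. If it also tends to infinity with $|x|$, it is at least $c\min\{|x|^q,|x|^{1/q}\}$.

A complexity, cardinality or constant is called *bounded* if it has a computable bound in terms of the complexity of the data, the range of the moves and the inverse of the margin. The bound does not depend on the other real parameters. The constructions above, and the exponent $q$, are bounded in this sense. Indeed, when a uniform bound for a first-order property exists, Tarski's decision procedure finds it by search.

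### B. Auxiliary results for the sequel

**Fact 1** ([17]). *A closed semialgebraic set of dimension $d$ is the union of a closed set of smaller dimension and finitely many sheets. In suitable orthogonal coordinates, each sheet is the closure of the graph of a Lipschitz semialgebraic map on an open subset of $\mathbb R^d$. The number of sheets, the complexities and the Lipschitz constants are bounded.*

The next estimate is standard in Lipschitz stratification, cf. [18].

**Lemma 1.** *Let $\xi>0$ be semialgebraic on an open subset of $\mathbb R^d$. There are a closed semialgebraic set $Y$ of bounded complexity, with $\dim Y<d$, and a bounded $C$ such that $|\nabla\log\xi(z)|\le C/\operatorname{dist}(z,Y)$ off $Y$.*

*Proof.* Choose a nonempty $Y$ containing the boundary of the domain so that, off $Y$, $\xi$ is $C^2$ and each $\partial_i^2\log\xi$ has locally constant sign. Arrange also that $\sum_l a_l(z)\xi(z)^l=0$ there, with polynomials $a_l$ of bounded degree and number that do not all vanish.

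Let $\rho=\operatorname{dist}(z,Y)$. By monotonicity, on one of the two segments of length $\rho$ from $z$ parallel to the $i$th axis, $\partial_i\log\xi$ keeps its sign and is at least as large in modulus as at $z$. Restrict the $a_l$ to this segment. Some subsegment of length $c\rho$, with $1/c$ bounded, is at distance at least $c\rho$ from all complex roots of the nonzero $a_l$. These then vary on it by bounded factors.

At each point two of the terms $a_l\xi^l$ are comparable, so $\log\xi$ stays within bounded distance of boundedly many numbers. By continuity its oscillation on the subsegment is bounded. Hence $c\rho\,|\partial_i\log\xi(z)|$ is bounded. ∎

## III. Data-based problem formulation

As in [1], the plant is
$$\dot x=\Theta\,\Phi(x,u),\qquad \Phi(x,u)=\begin{bmatrix}Z(x)\\ W(x)u\end{bmatrix},\tag{1}$$
where $Z$ and $W$ consist of known monomials, $Z(0)=0$, and $\Theta=[A\ B]$ is unknown. Finitely many data points $(x_i,u_i,\dot x_i)$ and a noise bound $\delta\ge0$ give the set
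$$\mathcal I(\delta)=\{\Theta:\ |\dot x_i-\Theta\Phi(x_i,u_i)|^2\le\delta\ \text{ for all } i\}.$$

**Assumption 1.** The matrix with columns $\Phi(x_i,u_i)$ has full row rank.

Then $\mathcal I(\delta)$ is compact and convex. For $\delta<\delta'$, fix a rational $\varepsilon\in(0,1/2]$ with $\varepsilon(\sqrt\delta+\max_i|\dot x_i|)\le\sqrt{\delta'}-\sqrt\delta$. The triangle inequality gives
$$(I+\Delta)\Theta\in\mathcal I(\delta')\qquad\text{for }\Theta\in\mathcal I(\delta),\ \|\Delta\|\le\varepsilon.\tag{2}$$

**Definition 1.** The bound $\delta$ is *tolerable* if there are $\beta\in\mathcal{KL}$ and a nondecreasing $\mu$ with the following property. For each $x_0$, some nonanticipative map from measurable signals $\Theta(t)\in\mathcal I(\delta)$ to measurable inputs achieves $|x(t)|\le\beta(|x_0|,t)$ and $|u(t)|\le\mu(|x_0|)$ for all $t\ge0$.

Nonanticipative means that signals agreeing on $[0,t]$ produce inputs agreeing almost everywhere on $[0,t]$. This covers dynamic, time-varying and hybrid controllers, and even controllers that are told the current coefficients. Let $\delta^\star$ be the supremum of the tolerable bounds, or $0$ if there is none. It is finite, since $0\in\mathcal I(\delta)$ for $\delta\ge\max_i|\dot x_i|^2$.

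An *event-triggered controller* $(k,h)$ acts on the measurement $y=x+e$ by
$$u(t)=k(y(t_i))\ \text{ on }[t_i,t_{i+1}),\qquad t_{i+1}=\min\{t>t_i:\ |y(t)-y(t_i)|=h(y(t_i))\},\tag{3}$$
with $t_0=0$. If the state reaches the origin, we set $u=0$ from then on.

**Problem 1.** Compute $\delta^\star$, and design a stabilizing controller (3) for each $\delta<\delta^\star$.

## IV. Main results: completeness of semialgebraic designs

**Theorem 1.** *Let Assumption 1 hold. If $\delta<\delta'$ and $\delta'$ is tolerable, then:*

*(i) There are semialgebraic $k,h$ of bounded complexity, with $k$ bounded on bounded sets, and $\beta\in\mathcal{KL}$, $c_0,q>0$ with the following property. For every measurable $\Theta(t)\in\mathcal I(\delta)$ and every continuous error with $|e|\le c_0\min\{|x|^q,|x|^{-q}\}$, the loop (1), (3) satisfies $|x(t)|\le\beta(|x_0|,t)$. Inter-event times have a positive lower bound on each compact subset of $\mathbb R^n\setminus\{0\}$, and events can accumulate only when the state reaches the origin.*

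*(ii) There is a continuous, proper, positive definite semialgebraic $V$, locally semiconcave off the origin, such that each $x\ne0$ admits $u$ with $\max_{\Theta\in\mathcal I(\delta)}DV(x;\Theta\Phi(x,u))<0$, where $DV$ is the directional derivative.*

*Moreover, for rational data and any rational $\delta<\delta'$, a terminating algorithm either returns a controller as in (i) or correctly reports that $\delta'$ is not tolerable. In particular, $\delta^\star$ is computable to any precision.*

**Theorem 2.** *Let Assumption 1 hold, let $k$ be a polynomial with $k(0)=0$, and let $\delta<\delta'$. Suppose that a $C^1$ function $V$ and $\alpha_1,\dots,\alpha_4\in\mathcal K_\infty$ satisfy*
$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad \nabla V(x)\cdot\Theta\Phi(x,k(x+e))\le-\alp ha_3(|x|)+\alpha_4(|e|)\tag{4}$$
*for all $x,e$ and all $\Theta\in\mathcal I(\delta')$. Then (4) holds on $\mathcal I(\delta)$ for a semialgebraic $C^1$ function $V$ and for $\alpha_i$ that are even polynomials with nonnegative coefficients.*

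Some comments precede the proofs. Theorem 1 shows that memory, continuous communication and knowledge of the current coefficients cannot raise the critical noise bound. It needs no ISS feedback, which may fail to exist [22]; see also Example 1. Theorem 2 shows that the comparison functions used in [1] are general enough once $V$ may be semialgebraic.

The margin enters only through (2), which allows a fixed angular error in the velocity. Sampling at equal distances therefore gives a game whose noise is a fixed fraction of its step. We need a solution of this game whose complexity stays bounded as the step shrinks and the domain grows.

## V. Semialgebraic solutions of robust games

The symbols of this section are independent of those above. Let $\Sigma\subset\mathbb R^N$ be nonempty, closed and semialgebraic, with $\dim\Sigma<N$, and put $g=\operatorname{dist}(\cdot,\Sigma)$. A *state* $(x,q)$ has a position $x\notin\Sigma$ and a mode $q$ from a finite set. Positions are compared in the distance-ratio metric [19],
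$$j(x,x')=\log\Big(1+\frac{|x-x'|}{\min\{g(x),g(x')\}}\Big)\ \ge\ |\log g(x)-\log g(x')|.$$
We write $A^a$ for the set of states within distance $a$ of a state of $A$ with the same mode.

A *rule of range $L$* is a monotone map $\operatorname{Pre}$ on sets of states, defined by a first-order formula with a predicate for its argument. Whether $s\in\operatorname{Pre}(A)$ must depend only on the states of $A$ with position within $L$ of that of $s$. One should read $s\in\operatorname{Pre}(A)$ as "the controller can force the next state into $A$".

A set $U$ is *viable* if $U\subset\operatorname{Pre}(U)$. For $0<\eta\le1$, a set $R$ is *$\eta$-robust* if $R^\eta\subset\operatorname{Pre}(R)$.

**Theorem 3.** *There is a viable semialgebraic set of bounded complexity that contains every $\eta$-robust set $R$ with $\inf_R g>0$. If $\Sigma$ is finite, the condition on $\inf_R g$ can be dropped.*

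The set $R$ need not be semialgebraic. It suffices to find, for each $R$ and each $s_0\in R$, a viable set of bounded complexity containing $s_0$. The union of all viable sets of that complexity then has the required properties.

### A. Finite $\Sigma$

Put $a=\eta/3$ and split the unit sphere into boundedly many semialgebraic pieces of diameter at most $a$. The *level* of $(x,q)$ is $\lfloor a^{-1}\log g(x)\rfloor$. Its *label* consists of $q$, the nearest point $\sigma\in\Sigma$ (ties broken by a fixed order), and the piece containing $(x-\sigma)/g(x)$. States with equal labels and equal or adjacent levels are within distance $\eta$.

A sequence $(u_i)_{i\in\mathbb Z}$ of sets of labels describes a set of states. This set is viable if
$$u_i\subset F_i(u_{i-m},\dots,u_{i+m})\quad\text{for all }i.\tag{5}$$
Here $m=\lceil L/a\rceil+1$, and the monotone map $F_i$ lists the labels all of whose level-$i$ states lie in $\operatorname{Pre}$ of the described set. Now $F_i$ is a finite-valued semialgebraic function of $\mathrm e^{ia}$. So $\mathbb Z$ splits into boundedly many intervals on which $F_i$ is constant. Make the level of $s_0$ an interval by itself.

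Let $u_i$ consist of the labels occurring in $R$ at level $i$. By robustness, the right side of (5) contains $u_{i-1}\cup u_i\cup u_{i+1}$. Put
$$\tilde u_i=\bigcup_{|l|\le n_i}u_{i+l},$$
where $|n_i-n_{i'}|\le1$ for $|i-i'|\le m$, and each window lies in one interval. Then $\tilde u$ satisfies (5). For $n_i=0$ this follows by monotonicity. Otherwise use the robust inclusion at $i+l$ for all $|l|\le n_i-1$.

For any $c$, the sets $\bigcup_{|l|\le n}u_{c+l}$ increase with $n$. Hence, for some bounded $n\ge2m$, they coincide at $n-2m$ and $n+2m$. Setting $n_i=n$ for $|i-c|\le2m$ makes $\tilde u$ constant on this *block*. Taper $n_i$ to zero, by one every $m$ positions. In this way we place blocks with bounded spacing throughout each long interval, up to a bounded distance from its ends.

If two blocks of an interval have the same value, overwrite everything between them by that value. This preserves (5), because every affected window equals the window at the centre of a block. Pass from the first block to the last block with its value, then to the next block, and repeat. On a half-line, overwrite everything beyond the block nearest its finite end.

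The resulting sequence changes value boundedly many times. It describes a viable semialgebraic set of bounded complexity that contains $s_0$.

### B. Removing a sheet

We use induction on $d=\dim\Sigma\ge1$ and on the number of sheets in Fact 1. A semialgebraic change of coordinates with bounded bi-Lipschitz constant distorts $j$ by a bounded factor. Extend the Lipschitz map of one sheet to $\mathbb R^d$ by McShane's formula and subtract it. We may then assume
$$\Sigma=\Sigma_0\cup(\overline\Omega\times\{0\}),\qquad \Omega\subset\mathbb R^d\text{ open},$$
and that the theorem is known when $\overline\Omega$ is replaced by a set of smaller dimension.

Write a state as $(z,\omega)$, with $z\in\mathbb R^d$ and *node* $\omega=(w,q)$. Its *scale* is $r=|w|$. The *flat metric* is $j$ with $r$ in place of $g$; it also gives a metric on nodes. The maps $H_{z,r}:x\mapsto(z,0)+rx$ are flat isometries. Put
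$$b=\eta/5,\qquad a=b/100,\qquad R_1=R^{2b}.$$

Take a finite $a$-net $\mathcal N$ of the states within flat distance $L+1$ of $\{z=0,\ r=1\}$. Let $\mathcal M(z,r)$ be the set of pairs $n\in\mathcal N$, $B\subset\mathcal N$ with
$$H_{z,r}(\{n\}^{2b})\subset\operatorname{Pre}(H_{z,r}(B^a)),$$
where neighbourhoods are flat. This is a finite-valued semialgebraic function of $(z,r)$.

Cell decomposition gives a closed $Y\subset\mathbb R^d$ with $\dim Y<d$ and, off $Y$, functions $0=\xi_0<\xi_1<\dots$. The function $\mathcal M$ is locally constant along their graphs and between consecutive graphs. We pad the list with functions equal to $+\infty$, so that it has fixed length and ends with $+\infty$. Enlarge $Y$ so that Lemma 1 applies to the finite positive $\xi_l$. Include in $Y$ also $\partial\Omega$, a point of $\Omega$, and the $z$-component of $s_0$. Define
$$\Sigma'=\Sigma_0\cup((Y\cap\overline\Omega)\times\{0\}),\qquad g'=\operatorname{dist}(\cdot,\Sigma')\ge g,$$
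and let $j'\le j$ be the corresponding metric.

Let $\tau(z)=\theta g'(z,0)$ on $\Omega$ and $\tau=0$ elsewhere. The small constant $\theta$ is fixed last, with $1/\theta$ bounded. A state is *deep* if $0<r\le\tau(z)$, and *shallow* otherwise. The state $s_0$ is shallow. Shallow states satisfy
$$g\ge\theta g'/2,\tag{6}$$
because $g<g'$ forces $g=r>\theta g'(z,0)\ge\theta(g'-r)$.

Suppose $\tau(z_0)>0$. Every construction based at $z_0$ takes place within a bounded multiple of $\tau(z_0)$ from $(z_0,0)$, the multiple being independent of $\theta$. Call this the *region* of $z_0$. For small $\theta$ we have $g=r$ there. By Lemma 1, $\log\tau$ and the finite $\log\xi_l$ vary there as little as we wish.

**Lemma 2.** *Each $s\in R_1$ in the region admits a set $A_s$, at bounded distance from $s$, such that*
$$A_s^b\subset R_1,\qquad \{Hs\}^b\subset\operatorname{Pre}(HA_s).$$
*Here $H$ may be any translation in $z$ within the region. It may also be $H_{z',r'}H_{z,r}^{-1}$, where $(z,r)$ are the coordinates of $s$, $z'$ is in the region, and $r,r'$ lie in one interval $[\mathrm e\,\xi_l(z_0),\ \xi_{l+1}(z_0)/\mathrm e]$.*

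*Proof.* Choose $n\in\mathcal N$ within $a$ of $H_{z,r}^{-1}s$. Let $B$ consist of the net points within $a$ of $H_{z,r}^{-1}R$. Since $4b+a\le\eta$, we have $(n,B)\in\mathcal M(z,r)$. Put $A_s=H_{z,r}(B^{2a})\subset R^{3a}$.

In both cases $\mathcal M(z',r'')=\mathcal M(z,r)$ for some $r''$ with $r''/r'$ as close to one as we wish; for translations, $r'=r$. Thus $H_{z',r''}$ and $H_{z',r'}$ differ by at most $a$ on the sets involved, and
$$\{Hs\}^b\subset H_{z',r''}(\{n\}^{2b})\subset\operatorname{Pre}(H_{z',r''}(B^a))\subset\operatorname{Pre}(HA_s).\qquad∎$$

### C. Changing scale

Split the unit sphere of the $w$-space into boundedly many pieces of diameter at most $a/2$. The *type* of a node is its mode together with the piece containing $w/r$. Its *level* is $\lfloor(2/a)\log r\rfloor$. A *cell* $c$ consists of the nodes of one level and one type. It has diameter at most $a$, and $r_c$ denotes its least scale. Functions of cells are also regarded as functions of nodes.

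Put $\mu_l=\min\{\xi_l,\tau\}$. A *ladder* at $z_0$ consists of all cells of one type with
$$\mathrm e^{M-1}\mu_l(z_0)\le r_c\le \mathrm e^{1-M}\mu_{l+1}(z_0).$$
A ladder can have arbitrarily many cells. The next lemma shows that one state of $R_1$ serves all of them.

**Lemma 3.** *There are bounded $M,C\ge1$ with the following property. Let $s=(y,\omega)\in R_1$ be in the region, with scale $r_s$ and node in a ladder. There is a function $\psi_s$, defined on a set of cells of scale at most $\tau(z_0)$ that includes the ladder, with $|\psi_s(c)|\le Cr_c$. Each cell $c$ in its domain satisfies one of the following.*

*(a) Every $(z,\omega_1)$ in the region with $\omega_1$ within $b/2$ of $c$ lies in*
$$\operatorname{Pre}\{(z',\omega'):\ |z'-z|\le Cr_c,\ \ \psi_s(\omega')\ge\psi_s(c)+r_c\}.$$

*(b) There is $(y',\omega')\in R_1$ with $\omega'\in c$ and $\psi_s(c)+r_c+|y'-y|\le Cr_s$.*

*Proof.* A *raised* or *lowered successor* of $s'\in R_1$ is obtained from an element of $A_{s'}$ by multiplying $w$ by $\mathrm e^{a/2}$ or $\mathrm e^{-a/2}$. It belongs to $R_1$. Let $m_0$ bound the level change from $s'$ to its successors. Let $n_0$ be the number of types, and put $m_1=(n_0+2)m_0$.

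A cell *copies* a state $s'$ of its type by applying Lemma 2 with the dilation that matches their levels. The opponent picks an element of the dilated $A_{s'}$, and this determines the next cell. We construct plays of this kind, first for initial cells at or above the level of $s$.

*A list of states.* Begin with $s$. Repeatedly *expand* a lowest unexpanded member, provided it is at most $m_1$ levels above the ladder. To expand it, add those raised successors, taken in turn, whose level exceeds that of all current members of their type. One successor per cell suffices, and the process terminates.

Along a chain of parents, states of equal type have increasing levels. So the chain repeats no cell. Deleting its cycles of types shows that it never descends by more than $n_0m_0$ levels. Summing a geometric series, a member $(y',\omega')$ of scale $r'$ has $|y'-y|=O(r')$, with a bounded constant.

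Every raised successor of an expanded member has a member of its type between $0$ and $m_1$ levels above it. Indeed, suppose it was rejected because of a member $s''$. If $s''=s$, use the bound on descents. Otherwise, when the parent of $s''$ was selected, all unexpanded members were at most $m_0$ levels below $s''$. Every member expanded from then on is one of these or descends from one, and the same bound applies.

*The plays.* At a cell of level $i$, take the highest member of its type with level $i^*\le i+m_1$. While $i-i^*>m_1$, copy this member. By the previous paragraph, the next cell again has such a member, and the gap $i-i^*$ decreases by at least one. No cell is therefore repeated in this phase.

Nor can the level rise by more than $n_0m_0$ during this phase. Otherwise two of the first $n_0+1$ record levels would have the same type and satisfy $i<i'\le i+n_0m_0$. No member of that type is within $m_1$ levels of either. Both would thus copy the same member, and the gap would have increased.

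Once $|i-i^*|\le m_1$, copy the member and then its successors, raised or lowered so as to close the gap. After at most $m_1$ steps the current cell contains the node of a state $(y',\omega')\in R_1$, and the play ends. At its last cell $c$ we have $|y'-y|=O(r_c)$. From any cell $c$ of the play onwards, the scales sum to $O(r_c)$.

For initial cells below $s$, reverse the order of levels. The list is still finite because $\inf_{R_1}g>0$. Now the scales *up to* any cell $c$ sum to $O(r_c)$. At the last cell, both $r_c$ and $|y'-y|$ are $O(r_s)$. In both cases all levels stay within a bounded distance of the ladder. A bounded $M$ therefore makes every use of Lemma 2 legitimate and keeps all scales below $\tau(z_0)$.

*The function.* Give a partial play of the first kind the value $-C'S$. Here $S$ is the supremum, over its continuations, of the sum of scales from its last cell on, and $C'\ge2$ is a large bounded constant. Give one of the second kind twice the sum of the scales before its last cell.

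The value at a cell $c$ is $O(r_c)$, and it increases by at least $2r_c$ in a step from $c$. Let $\psi_s(c)$ be the supremum of the values at $c$, and take a partial play within $r_c$ of it. If that play has not ended, (a) holds. If it has, (b) holds. ∎

### D. A game for $\Sigma'$

Choose $\kappa>0$ small in terms of $b$ and $L$, and $K\ge6$ large in terms of $C$ and $L$. Put
$$C_1=5+2KC,\qquad \lambda(z)=4C_1\kappa^{-2}\tau(z).$$
Thicken $R_1$ to
$$\hat R=R_1\cup\{(z,\omega):\ |z-y|+\kappa r\le10\lambda(z)\text{ for some }(y,\omega)\in R_1\}.$$
This set is $b$-robust. For states of $R_1$ this is immediate. For the others, apply Lemma 2 with the translation by $z-y$. An element of $A_{(y,\omega)}$ of scale $r'$ stays in $R_1$ when moved by up to $br'$ towards its translate. This either removes the offset or reduces it by $br'$. For small $\theta$, that reduction exceeds $\kappa r'$ plus the change in $10\lambda$.

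A *class* consists of a mode, a point $u$ of a fixed $a$-net of the unit sphere, and an interval of one of two kinds:

- *long:* $[\log\mu_l+M,\ \log\mu_{l+1}-M]$;
- *short:* $\log\mu_l+[ia,(i+1)a]$, with $l\ge1$, $i\in\mathbb Z$ and $|ia|\le M+1$.

A node belongs to the class *over $z$* if it has that mode, $|w/r-u|\le a$, and $\log r$ lies in the interval evaluated at $z$. There are boundedly many classes, and the node of every deep state belongs to one.

The modes of the new game are the old modes and the classes. Each new state has a *tile* of old states.

- The tile of an old state $s$ is $\{s\}^{10a}$.
- The tile of a class at position $(z,w)$, with $\tau(z)>0$, consists of the $(z',\omega)$ with $|z'-z|\le\tau(z)$ and $\omega$ satisfying the class inequalities over $z$ with an extra tolerance $10a$.
- All other tiles are empty.

For a bounded $D$ fixed below, declare $p\in\operatorname{Pre}'(A)$ if some set $P$ of complexity at most $D$ satisfies
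$$\operatorname{tile}(p)\subset P\subset\operatorname{Pre}\big(P\cup\operatorname{tile}(A_p)\big).\tag{7}$$
Here $A_p$ is the part of $A$ within $j'$-distance $L+2$ of $p$. This is a rule of bounded complexity.

Let $R'$ contain the shallow states of $\hat R$. For each deep $(z,\omega)\in\hat R$, let it also contain every class of $\omega$ over $z$, placed at $(z,0)$. Then $\inf_{R'}g'>0$.

**Lemma 4.** *For a bounded $D$, the set $R'$ is $(a\theta/10)$-robust for $\operatorname{Pre}'$.*

This lemma completes the induction. It gives a viable $U'\supset R'$ of bounded complexity. Let $U$ be the union of all $P$ of complexity at most $D$ with $P\subset\operatorname{Pre}(P\cup\operatorname{tile}(U'))$. By (7), $U\supset\operatorname{tile}(U')$. Hence $U$ is viable and contains $s_0$.

*Proof of Lemma 4.* Let $p$ be within $a\theta/10$ of an element of $R'$. If that element is a shallow state $s$, then (6) gives
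$$\operatorname{tile}(p)\subset\{s\}^{11a}\subset\operatorname{Pre}(\hat R).$$
Every state of $\hat R$ is in the tile of an element of $R'$ within $j'$-distance one. So $P=\operatorname{tile}(p)$ works.

Otherwise the element comes from a deep $(z_0,\omega_0)\in\hat R$. Evaluate $\tau$ and $\lambda$ at $z_0$. There are $s_1=(y_0,\omega_0)\in R_1$, a unit vector $\nu$ and $t_0\in[0,10\lambda]$ with $z_0-y_0=t_0\nu$. We compare displacements along $\nu$ only, by means of
$$\varphi(z)=\nu\cdot(z-z_0)+\frac{|z-z_0|^2}{\lambda},\qquad v(y,\omega)=\nu\cdot(y-y_0)-\frac{|y-y_0|^2}{\lambda}-5\kappa r+C_1\tau.$$
Note that $\varphi\ge-\lambda/4$. Also, $v\ge-\lambda$ implies $|y-y_0|\le2\lambda$ and $\kappa r\le\lambda$.

*Step 1: a function with few offsets.* For $s\in R_1$ with node in a ladder, put $\alpha_s=v(s)-KCr_s$. In each ladder where some $\alpha_s\ge-\lambda$, choose one such state that maximizes $\alpha_s$ to within $\inf_{R_1}g$. Call it a *seed*. If the node of $s_1$ is in a ladder, make $s_1$ a seed too.

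Let $\chi(c)$ be the supremum of the following numbers:

- $-\lambda$;
- $v(s)$, for $s\in R_1$ with node in $c$;
- $\alpha_s+K\psi_s(c)$, for the seeds $s$ at which this is defined.

In case (b) of Lemma 3, the fact that $v$ is $6$-Lipschitz in $y$ near the seed gives
$$v(y',\omega')\ge v(s)-K(|y'-y|+r_c)\ge\alpha_s+K\psi_s(c).\tag{8}$$

There is a set $\mathcal A\subset\mathbb R$ of bounded cardinality such that
$$\operatorname{dist}(\chi(c),\mathcal A)=O(r_c)\quad\text{for every cell }c.\tag{9}$$
Indeed, on a ladder with maximizing seed $s$, the terms of the second kind are at most $\alpha_s+O(r_c)$, while the seed contributes $\alpha_s+O(r_c)$. On a ladder without a seed they are at most $-\lambda+O(r_c)$. So $-\lambda$ and the numbers $\alpha_s$ of all seeds account for the ladders. Only boundedly many other cells have $\chi>-\lambda$, and we add their values to $\mathcal A$.

*Step 2: extremal aiming.* Put $G=\{(z,\omega):\varphi(z)\le\chi(\omega)-\kappa r\}$. Let $s=(y,\omega)\in R_1$ and $\varphi(z)\le v(s)+3\kappa r$. Write
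$$m^2=|z-z_0|^2+|y-y_0|^2,\qquad \Delta=(z-z_0)-(y-y_0).$$
We claim that
$$\max\{m,r\}\ge\kappa\lambda\ \Rightarrow\ (z,\omega)\in\hat R,\qquad\quad \max\{m,r\}<\kappa\lambda\ \Rightarrow\ \{(z,\omega)\}^b\subset\operatorname{Pre}(G).\tag{10}$$

The hypothesis reads $\nu\cdot\Delta+m^2/\lambda+2\kappa r\le C_1\tau=\kappa^2\lambda/4$. As $|\Delta|^2\le2m^2$, it implies $m\le2\lambda$ and $\kappa r\le\lambda$. In the first case,
$$|10\lambda\nu+\Delta|+\kappa r\le10\lambda+\frac{\kappa^2\lambda}4-\kappa r-\frac{0.9\,m^2}{\lambda}\le10\lambda-\tau.$$
Also $|\Delta|+\kappa r\le4\lambda$. Since $z-y=t_0\nu+\Delta$, convexity gives $|z-y|+\kappa r\le10\lambda-\tau\le10\lambda(z)$ for small $\theta$.

In the second case, translate $A_s$ by $z-y$. If $(y+\zeta,\omega')\in A_s$ has scale $r'$, then $s'=(y+\zeta+br'\nu,\omega')\in R_1$. The terms $\nu\cdot\zeta$ cancel in $v(s')-\varphi(z+\zeta)$, so
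$$v(s')-\varphi(z+\zeta)\ge br'-O(\kappa r).$$
The implied constant depends only on $L$. By the choice of $\kappa$, the right side is at least $\kappa r'$. This proves (10).

In case (a) of Lemma 3, the gain $Kr_c$ exceeds the change in $\varphi$, which is $6$-Lipschitz there. Thus, by the choice of $K$,
$$\varphi(z)\le\alpha_s+K\psi_s(c)+2\kappa r_c,\quad \omega_1\text{ within }b/2\text{ of }c\quad\Longrightarrow\quad(z,\omega_1)\in\operatorname{Pre}(G).\tag{11}$$

*Step 3: the starting tile lies in $\operatorname{Pre}(G)$.* On $\operatorname{tile}(p)$ we have $|z-z_0|\le3\tau$, hence $\varphi\le4\tau$. For a short class, its nodes are within $b/2$ of $\omega_0$. The second case of (10) then applies with $s_1$.

For a long class, its nodes are within $b/2$ of cells in the ladder of $s_1$. On these cells $\alpha_{s_1}+K\psi_{s_1}\ge4\tau$. In case (a) use (11). In case (b) we have $|y'-y_0|\le2C\tau$, so (8) and the second case of (10) apply.

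*Step 4: a semialgebraic replacement for $G$.* Consider all $(z,\omega_1)$ with $\omega_1$ within $2a$ of some $\omega$ such that $(z,\omega)\in\hat R$, $|z-z_0|\le2\lambda$ and $\kappa r\le\lambda$. They are covered by the tiles of boundedly many elements of $R'$ near $p$. For shallow states, take a maximal $a$-separated subset. For each class, take a maximal $\tau/2$-separated set of positions. Let $T$ be the union of these tiles.

Consider triples $t=(\omega,\alpha,\beta)$, with $\alpha\in\mathcal A$ and $\beta$ a multiple of $\kappa$ in a large bounded interval. Regard them as states for the finite set $\{0\}\subset\mathbb R^{N-d}$, with $(q,\alpha,\beta)$ as mode. Put
$$E(t)=\{(z,\omega):\varphi(z)\le\alpha+\beta r\}.$$
Declare $t\in\operatorname{Pre}''(A)$ if $E(t)\subset T\cup\operatorname{Pre}(E(A_t))$, where $A_t$ is the part of $A$ within $L$ of $t$. Let
$$R''=\{t:\ -\lambda/4\le\alpha+\beta r\le\chi(\omega)\}.$$
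By (9), $G\subset E(R'')$.

The set $R''$ is robust, with a margin whose inverse is bounded. Indeed, move the node $\omega\in c$ of a triple in $R''$ by less than $a$, and so little that $\alpha+\beta r$ changes by at most $\kappa r$. If $\chi(c)$ is attained by a seed in case (a), apply (11). Otherwise, using (8), choose $s\in R_1$ with node in $c$ and $v(s)\ge\chi(c)-\kappa r_c$. Then (10) puts every point of the perturbed $E(t)$ in $T$ or in $\operatorname{Pre}(G)$.

Section V-A now gives a viable $U''\supset R''$ of bounded complexity. The set
$$P=\operatorname{tile}(p)\cup(E(U'')\setminus T)$$
has bounded complexity and satisfies $P\subset\operatorname{Pre}(E(U''))\subset\operatorname{Pre}(P\cup T)$. This is (7). Lemma 4 and Theorem 3 are proved. ∎

## VI. Proofs of the main results

### A. A global certificate

Both theorems are trivial if $\mathcal I(\delta)$ is empty, so assume it is not. Let $f(x,u,e,\Theta)$ be polynomial, with $\Theta\in\mathcal I(\delta)$. Consider the following hypothesis.

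**(H)** There are $\mu_0\ge0$ and positive functions $\sigma_0,\gamma_0$, with $\sigma_0(\rho)\to0$ as $\rho\to0$ and $\gamma_0(\rho)\to\infty$ as $\rho\to\infty$. For each $\rho>0$ there are a function $V\ge0$ and a number $T$ such that
$$\{|x|\le\rho\}\subset\{V\le T\}\subset\{|x|\le\sigma_0(\rho)\}.$$
Each $x$ with $V(x)\le T$ and $|x|\ge\rho/5$ admits $\xi$ and $u$, with $|u|\le\mu_0+\sigma_0(\rho)$, such that
$$V(x+y)\le V(x)+\xi\cdot y+o(|y|),\qquad \xi\cdot f+\varepsilon|\xi||f|\le-1$$
for all $\Theta$ and $|e|\le\gamma_0(\rho)$. For fixed $\rho$, the remainder is uniform in $x$ and $\sup_x|\xi|<\infty$.

For $h,c,\gamma>0$ and a unit vector $\nu$, write
$$\nu\cdot f(x',u,e,\Theta)\le-\tfrac\varepsilon2|f(x',u,e,\Theta)|-c\quad\text{for }|x'-x|\le2h,\ |e|\le\gamma,\ \Theta\in\mathcal I(\delta),\tag{12}$$
$$v(x+y)\le v(x)-c\quad\text{for }y\in S(\nu,h):=\{y:\ h/2\le|y|\le2h,\ \nu\cdot y\le-\tfrac\varepsilon4|y|\}.\tag{13}$$

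**Lemma 5.** *Under (H), there are semialgebraic functions $v,k,\nu,h,c$ on $\mathbb R^n\setminus\{0\}$ and a semialgebraic $\gamma\in\mathcal K_\infty$, all of bounded complexity, such that:*

- *(12) and (13) hold at each $x\ne0$ with $u=k(x)$ and $\gamma=\gamma(|x|)$;*
- *$v,h,c$ are locally bounded away from zero, and $k$ is bounded on bounded sets;*
- *$v\le3|x|$, $h\le|x|/10$, and $v\to\infty$ as $|x|\to\infty$.*

*Proof.* Fix $\rho$, put $\sigma=\sigma_0(\rho)+\rho$ and $\gamma=\gamma_0(\rho)$, and take $h\le\rho/40$ small. Use states $(x,t,w)\in\mathbb R^{n+2}$ and $\Sigma=\{w=0\}$. Declare $(x,t,w)\in\operatorname{Pre}(A)$ if $|x|\le\sigma$, $t\ge0$, $h/2\le w\le2h$, and one of the following holds:

- $|x|\le\rho/4$;
- some $\nu$ and some $|u|\le\mu_0+\sigma$ satisfy (12) with $c=h$, and $(x+y,t-h,h)\in A$ for all $y\in S(\nu,h)$.

This rule has range $3$. Its complexity does not depend on $\rho$ or $h$.

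Let $\eta=\log(1+\varepsilon/16)$. For large $\Lambda$ and small $h$, the set
$$R=\{(x,t,h):\ V(x)\le T,\ t\ge\Lambda V(x)+h\}$$
is $\eta$-robust. Indeed, a perturbation moves $(x,t)$ by at most $\varepsilon h/16$. If $|x|<\rho/5$, the first option applies. Otherwise use the $u$ and $\nu=\xi/|\xi|$ given by (H) at the unperturbed point. Uniform continuity gives (12), and $V$ falls by at least $\varepsilon|\xi|h/32$. Here $|\xi|\ge1/\sup|f|$, so for large $\Lambda$ this compensates the decrease in $t$.

Theorem 3 gives a viable $U\supset R$. Normalize $\inf\{t:(x,t,h)\in U\}$ by dividing by $\Lambda T+h$, and replace values above one by $\infty$. We obtain a function $\ell:\mathbb R^n\to[0,1]\cup\{\infty\}$ and a number $c>0$ with these properties:

- $\ell$ is finite for $|x|\le\rho$ and infinite for $|x|>\sigma$;
- wherever $\ell$ is finite and $|x|>\rho/4$, some $\nu$ and $|u|\le\mu_0+\sigma$ satisfy (12), and (13) with $\ell$ in place of $v$.

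Since the complexity of $\ell$ is bounded independently of $\rho$, such tuples $(\ell,\sigma,\gamma,h,c)$, with $h\le\rho/40$, form a semialgebraic family. Choose one semialgebraically in $\rho$. For $\rho\le1$, take $\sigma$ within $\rho$ of its infimum. For $\rho>1$, take $\gamma$ at least the smaller of $\rho$ and half its supremum. Then $\sigma\to0$ as $\rho\to0$, and $\gamma\to\infty$ as $\rho\to\infty$.

Remove small open intervals around the finitely many discontinuities of $\sigma,\gamma,h,c$. This leaves a set $J$, closed in $(0,\infty)$, that meets every interval $[r,1.1r]$. Define
$$v(x)=\inf_{\rho\in J}\ \rho\,(1+\ell_\rho(x)).$$
Then $v(x)\le2.2|x|$. Only values $\rho\le3|x|$ with $\sigma(\rho)\ge|x|$ matter. Locally in $x\neq0$ they lie in a compact subset of $J$, and they tend to infinity with $|x|$.

Choose such a $\rho(x)$ semialgebraically, with $\rho(1+\ell_\rho(x))\le v(x)+\rho c(\rho)/2$. Since $|x|>\rho/4$, the corresponding move exists, and it decreases $v$ by $\rho c(\rho)/2$. Choose that move semialgebraically. Reduce $c$ accordingly, and use polynomial growth to obtain $\gamma\in\mathcal K_\infty$. ∎

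### B. Proof of Theorem 1

*Hypothesis (H).* Take $f=\Theta\Phi(x,u)$. Fix $\rho$ and $T>0$ with $\beta(\rho,T)\le\rho/8$. Let $\mathcal S$ be the closure of the set of pairs $(x(t),T-t)$, $t\le T$, produced by the strategies for $\delta'$ from $|x_0|\le\rho$. Let $M$ be a Lipschitz constant of $f$ in $x$ for $|x|\le\beta(\rho,0)+\rho$, $|u|\le\mu(\rho)$ and $\Theta\in\mathcal I(\delta')$. With $\Lambda=400T/\rho^2$, put
$$V(x)=\min_{(y,s)\in\mathcal S}\big[s+\Lambda \mathrm e^{2Ms}|x-y|^2\big].$$

Suppose $V(x)\le T$ and $|x|\ge\rho/5$. A minimizer has $|x-y|\le\rho/20$, so $|y|>\rho/8$ and $s>0$. The vector $\xi=2\Lambda \mathrm e^{2Ms}(x-y)$ satisfies the first inequality of (H).

Fix $\Theta\in\mathcal I(\delta')$ and continue the coefficient signal by this constant. By nonanticipativity and affinity in $u$, for each small $t$ the set $\mathcal S$ contains a point
$$(y+t\,\Theta\Phi(y,u)+O(t^2),\ s-t),\qquad |u|\le\mu(\rho).$$
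Minimality, as $t\to0$, gives an input with $\xi\cdot\Theta\Phi(y,u)\le-1-M|\xi||x-y|$. Hence $\xi\cdot\Theta\Phi(x,u)\le-1$.

The last expression is affine in each of $u$ and $\Theta$, which range over compact convex sets. By the minimax theorem, one $u$ works for all $\Theta\in\mathcal I(\delta')$. Then (2) gives the second inequality of (H). Take $\mu_0=\mu(1)$, $\gamma_0(\rho)=\rho$ and $\sigma_0(\rho)=\beta(\rho,0)+\rho$, adding $\mu(\rho)$ to $\sigma_0$ when $\rho>1$.

*Part (i).* Use $k,h$ from Lemma 5. By polynomial growth, choose $c_0,q$ so that the permitted error at $x$ is at most $|x|/10$, and at most $\varepsilon h(y)/16$ whenever $|x|/2\le|y|\le2|x|$.

Write $y_i=y(t_i)$ and evaluate $\nu,h,c$ there. Until the next event, $x$ stays within $2h$ of $y_i$. So (12) gives $t_{i+1}-t_i\le4h/c$, and the increment of $x$ satisfies $\nu\cdot\Delta x\le-\varepsilon|\Delta x|/2$. Since $|\Delta y|=h$ and $|\Delta y-\Delta x|\le\varepsilon h/8$, we have $\Delta y\in S(\nu,h)$. Thus
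$$v(y_{i+1})\le v(y_i)-c(y_i).$$

The bounds in Lemma 5 give uniform global stability and uniform attractivity, hence a $\mathcal{KL}$ estimate. Only finitely many events occur outside any neighbourhood of the origin. Finally, $|\Delta x|\ge h/2$ bounds the inter-event times below on compact sets away from the origin.

*Part (ii).* Let $\mathcal C(p)=\{y:\nu(p)\cdot y\le-\varepsilon|y|/2\}$, a convex cone. With $\nu,h,c$ evaluated at $p$, put
$$w_p(x)=v(p)+\frac{c}{2h}\,\nu\cdot(x-p)+4|p|\Big(\frac{16\operatorname{dist}(x-p,\mathcal C(p))}{\varepsilon h}\Big)^2,$$
$$V(x)=\inf\{w_p(x):|x-p|\le2h(p)\},\qquad V(0)=0.\tag{14}$$

If $h/2\le|x-p|\le2h$, then $w_p(x)\ge v(x)=w_x(x)$. When the distance to the cone is at most $\varepsilon h/16$, this follows from (13). Otherwise it follows from $v(p)\ge c$ and $4|p|\ge3|x|$.

Hence, near any $x_0\ne0$, the infimum can be taken over the fixed set $\{p:|x_0-p|\le h(p)\}$. The corresponding $w_p$ have uniformly bounded and uniformly Lipschitz gradients near $x_0$, so $V$ is locally semiconcave. Also $V\le3|x|$, and $w_p(x)\ge3v(p)/4$ for $|x-p|\le h(p)/2$. Thus $V$ is continuous, proper and positive definite.

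For $p$ in the fixed set, (12) puts $f=f(x_0,k(p),e,\Theta)$ in $\mathcal C(p)$. Moving along $f$ cannot increase the distance to this cone. Therefore
$$\nabla w_p(x)\cdot f\le-\frac{c(p)^2}{2h(p)}\qquad\text{for all }x,\ \Theta\text{ and }|e|\le\gamma(|x_0|/2).\tag{15}$$
Along a minimizing sequence at $x_0$, extract limits of $\nabla w_p(x_0)$ and $k(p)$. They give a supergradient of $V$ and an input that prove (ii).

*The algorithm.* Compute $\varepsilon$ and the complexity bound in Lemma 5. The existence of functions of that complexity with the listed properties is a first-order sentence with rational coefficients. Decide it. If it is true, compute real algebraic parameters for the functions; the proof of (i) applies to them. If it is false, $\delta'$ is not tolerable.

A controller as in (i) makes $\delta$ tolerable. Each run therefore proves $\delta^\star\ge\delta$ or $\delta^\star\le\delta'$, and repeated trisection computes $\delta^\star$. ∎

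### C. Proof of Theorem 2

Take $f=\Theta\Phi(x,k(x+e))$, which does not depend on $u$. By (2) and (4), hypothesis (H) holds with multiples of the given Lyapunov function and $\gamma_0(\rho)=\alpha_4^{-1}(\alpha_3(\rho/5)/2)$.

Let $V_0$ be the function (14). In (15), $f$ no longer depends on $p$. So every supergradient $\xi$ of $V_0$ near $x_0$ has $\xi\cdot f(x_0,e,\Theta)$ negative, locally uniformly, for $|e|\le\gamma(|x_0|/2)$.

Following Lasry and Lions [20], put
$$E(x,\lambda)=\max_y\big[V_0(y)-|x-y|^2/(2\lambda)\big].$$
For small $\lambda$, locally uniformly in $x\ne0$, the maximizer lies near $x$, where the objective is strictly concave. Hence $E$ is $C^1$, its $x$-gradient is a supergradient $\xi$ of $V_0$ at the maximizer, and $\partial_\lambda E=|\xi|^2/2$.

By polynomial growth, $\lambda(x)=c\,(|x|^2/(1+|x|^4))^q$ and its gradient are small enough for suitable $c,q$. Then $V_1(x)=E(x,\lambda(x))$, with $V_1(0)=0$, is semialgebraic and $C^1$ off the origin. It satisfies $V_0\le V_1\le6|x|$ and
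$$\nabla V_1\cdot f<0\qquad\text{for }x\ne0,\ |e|\le\gamma(|x|/2).$$

Put $V=V_1^p+V_1^{p'}$. Let $q$ now satisfy $\gamma(r/2)\ge cr^q$ near zero. Polynomial growth allows the following choices, in order.

1. Choose $p\ge2$ so that $\nabla V_1^p=O(|x|^{2q})$ at the origin.
2. Choose an even $l\ge2q$ so that, for $|x|\le1$ and $|e|\le\gamma(|x|/2)$, both $V_1^p$ and $-\nabla V_1^p\cdot f$ dominate a positive multiple of $|x|^l$.
3. Choose $p'\ge p$ so that $V$ and $-\nabla V\cdot f$ do so for all $x$ and $|e|\le\gamma(|x|/2)$.

Then $V$ is $C^1$. We can take $\alpha_1=\alpha_3=c'r^l$ and $\alpha_2=C(r^2+r^{2p'})$. The semialgebraic function
$$s\mapsto\max\{\nabla V\cdot f+\alpha_3(|x|):\ \gamma(|x|/2)\le s,\ |e|\le s,\ \Theta\in\mathcal I(\delta)\}$$
is locally bounded and is $O(s^2)$ at zero. It is therefore at most $\alpha_4(s)=C'(s^2+s^{2l'})$ for some $C',l'$. This proves (4). ∎

## VII. Examples

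**Example 1 (no ISS design exists).** Consider Artstein's system [21],
$$\dot x=(x_1^2-x_2^2,\ 2x_1x_2)\,u,$$
with $W=(x_1^2,x_1x_2,x_2^2)^\top$ and no drift regressors. Suppose $\mathcal I(\delta)$ contains the true matrix, and $\mathcal I(\delta')$ lies within $1/6$ of it in norm.

With $u=-1$, the half-plane $x_1\ge0$ is invariant. On it, $V=2|x|-|x_1|$ has nominal derivative at most $-|x|^2$ and gradient of norm at most $3$. Since $|W|\le|x|^2$, we get $\dot V\le-|x|^2/2$ for all consistent coefficients. The other half-plane is symmetric, with $u=1$. So $\delta'$ is tolerable and Theorem 1 applies.

Yet (4) has no $C^1$ solution for any $k$. The true field is tangent to the circle $x_1^2+(x_2-1)^2=1$. A candidate $V$ attains its maximum on this circle at a nonzero point, where its derivative vanishes for every input.

**Example 2 (rational functions do not suffice).** Consider
$$\dot x_1=-x_1+x_2^2,\qquad \dot x_2=-x_1x_2+u,$$
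with $Z=(x_1,x_1x_2,x_2^2)^\top$, $W=1$ and $k(x)=-x_2$. The closed loop and the parity argument below are adapted from [6]. Suppose $\mathcal I(\delta)$ has interior and lies within $1/18$ of the true matrix. With $r=|x|$, let
$$V_1=5r-2x_1+\frac{x_1}{r}\Big(\sqrt{1+x_2^2}-1\Big).$$

Differentiation gives $2r\le V_1\le8r$, $|\nabla V_1|\le9$, $x\cdot\nabla V_1\ge2r$ and
$$x_2(x_2\partial_1-x_1\partial_2)V_1\le r-r|x_2|.$$
Since $|\Phi|\le r(1+|x_2|)+|e|$, the semialgebraic function $V=V_1^2$ satisfies (4) with $\alpha_3(s)=s^2$ and $\alpha_4(s)=6400s^2$.

No rational $V$ does. Let $H$ be the quotient of the leading forms of its numerator and denominator. Its degree $d$ must be positive and even. Put $e=0$ and evaluate (4) at $tx$, for generic $x$. The leading term is $t^{d+1}\nabla H(x)\cdot\Theta\Phi_2(x)$, where $\Phi_2$ is the quadratic part of the regressor. Letting $t\to\pm\infty$ forces its coefficient to vanish on an open set of $\Theta$. This is impossible, because $\nabla H(x)\ne0$ and $\Phi_2(x)\ne0$.

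## VIII. Conclusion

Under the rank condition, and for coefficients that may vary in time, rational data from a polynomial input-affine system determine a computable critical noise bound. Below it, a semialgebraic event-triggered controller achieves global stabilization. Above it, no causal controller does so in the sense of Definition 1. It remains open to obtain usable complexity bounds and to determine when the inter-event times can be bounded below up to the origin.

## References

[1] H. Chen, A. Bisoffi, C. De Persis, "Data-driven input-to-state stabilization with respect to measurement errors," arXiv:2309.09050.

[2] H. Chen, A. Bisoffi, C. De Persis, "Data-driven input-to-state stabilization," arXiv:2407.06044.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, 2007.

[4] A. A. Ahmadi, M. Krstic, P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," *CDC-ECC*, 2011.

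[5] J. Liu, M. Fitzsimmons, "A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function," arXiv:2607.16171.

[6] Y. Zhao, T. Zhao, T. Gan, "Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity," arXiv:2612.03890.

[7] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058.

[8] I. O. Shevchenko, J. Liu, X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434.

[9] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, 1997.

[10] L. Rifford, "Existence of Lipschitz and semiconcave control-Lyapunov functions," *SIAM J. Control Optim.*, 2000.

[11] M. M. Peet, "Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions," *IEEE Trans. Autom. Control*, 2009.

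[12] A. A. Ahmadi, B. El Khadir, "On algebraic proofs of stability for homogeneous vector fields," *IEEE Trans. Autom. Control*, 2020.

[13] M. Fränzle, "Analysis of hybrid systems: an ounce of realism can save an infinity of states," *CSL*, 1999.

[14] J. Liu, "Robust abstractions for control synthesis: completeness via robustness for linear-time properties," *HSCC*, 2017.

[15] N. N. Krasovskii, A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[16] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[17] K. Kurdyka, A. Parusiński, "Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture," *Adv. Stud. Pure Math.* 43, 2006.

[18] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.*, 1994.

[19] M. Vuorinen, *Conformal Geometry and Quasiregular Mappings*, Springer, 1988.

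[20] J.-M. Lasry, P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[21] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, 1983.

[22] R. Freeman, "Global internal stabilizability does not imply global external stabilizability for small sensor disturbances," *IEEE Trans. Autom. Control*, 1995.
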